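# Sharp thresholds for learning agent heterogeneity from aggregate counts in an SIS model

Claude

*Autonomous unpublished manuscript*

## Abstract

Agent-based epidemic models give each individual her own rates, yet they are often fitted to one series of reported counts. We determine which features of the distribution of rates such a series can reveal. We study the supercritical susceptible-infected-susceptible model with a known number $N$ of fully connected agents, a positive fraction initially infected, and binomial reporting at an unknown rate in $(0,1)$. The rates have an arbitrary distribution on a compact set where the infection and recovery rates are positive and sum to less than one.

We construct an explicit increasing sequence of summaries $S_0,S_1,\ldots$ of the population. For series of length $T\gg\log N$, a continuous feature that is first determined by $S_j$ can be estimated uniformly consistently if and only if $T/N^j\to\infty$. Every other continuous feature can be so estimated if and only if $T$ grows faster than every power of $N$. The reporting rate and the variance of individual risk are determined by $S_0$, whereas the basic reproductive number is determined by no $S_j$. The lower bounds are minimax statements and use populations started at their endemic equilibrium.

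## 1 Introduction

### 1.1 Learning about agents from aggregate data

Ju, Heng and Jacob (2021) developed particle filters for epidemic models in which rates vary across agents and only the number of reported infections is observed. They used these filters to infer the distribution of individual reproductive numbers, obtained an estimate narrower than the truth, and called for a study of the statistical properties of such models. We ask what could be learned about the agents from these data if computation were free.

Existing consistency theory mostly fixes the time horizon and lets the population grow. Whitehouse, Whiteley and Rimella (2023) treat finitely many compartments, and Rimella et al. (2025) treat heterogeneous agents who are observed individually. The closest setting to ours is that of Yu et al. (2026), who estimate hyperparameters of the distribution of rates from population averages and take identifiability as an assumption. Novozhilov (2008) and Muslim (2026) show, in other epidemic models, that different individual mechanisms can produce the same aggregate dynamics. To our knowledge, no earlier work determines which features of an interacting heterogeneous population can be estimated from a count series of a given length.

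More is known without interaction. The covariances of an aggregate of autoregressions identify the distribution of their coefficients (Robinson, 1978; Granger, 1980). Poisson binomial distributions with matching moments are close (Daskalakis and Papadimitriou, 2015), and their individual parameters are hard to estimate (Diakonikolas, Kane and Stewart, 2016). We borrow the use of moment matching and polynomial approximation from this literature and from Cai and Low (2011) and Tian, Kong and Valiant (2017).

### 1.2 Learning about agents in a model of disease transmission

We use the susceptible-infected-susceptible (SIS) model of Ju, Heng and Jacob (2021) on the fully connected network, with no parametric form for the rates. Agent $n\in[1:N]$ has a *type* $(\lambda^n,\gamma^n)$ and a state $X_t^n\in\{0,1\}$. The initial states are independent, with $X_0^n\sim\mathrm{Ber}(\alpha^n)$. Write $I_t=\sum_nX_t^n$. Given the past, the agents move independently, with

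$$
\mathbb P(X_{t+1}^n=1\mid X_t)=\begin{cases}\lambda^nI_t/N,&X_t^n=0,\\ 1-\gamma^n,&X_t^n=1.\end{cases}
$$

We observe $Y_{0:T}$, where the $Y_t\sim\mathrm{Bin}(I_t,\rho)$ are independent given the states. The object of inference is $\theta_N=(\nu_N,\rho)$, where $\nu_N$ is the empirical distribution of the types. We write $\nu(f)$ for $\int f\,d\nu$. The basic reproductive number is $R_0=\nu_N(\lambda/\gamma)$, the spectral radius of the next-generation matrix.

For a type distribution $\nu$ with $R_0>1$, the endemic prevalence $a\in(0,1)$ is the unique solution of $\nu(\lambda/(\gamma+\lambda a))=1$. To each type we attach

$$
\kappa=\gamma+\lambda a,\qquad r=1-\kappa,\qquad p=\lambda a/\kappa .
$$

At prevalence $a$, the agent is infected a fraction $p$ of the time, and her state has lag-one autocorrelation $r$. We call $p$ her *risk*. Note that $\nu(p)=a$, $\lambda=\kappa p/a$ and $\gamma=\kappa(1-p)$. Define measures $M_i$ in the variable $r$, and summaries $S_j$, by

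$$
M_i(f)=\nu\big(p^{i+1}(1-p)f(r)\big),\qquad S_j(\nu,\rho)=(\rho,a,M_0,\ldots,M_j).\tag{1}
$$

Under the assumptions of Section 3.1, we prove that a series with $N^j+\log N\ll T\lesssim N^{j+1}$ allows uniformly consistent estimation of the continuous functions of $S_j$, and of no other continuous feature.

For an example, take $a=0.3$ and $\kappa=0.2$, with $N$ a multiple of $35$. Let one population have risks $0.2$ and $0.9$ in proportions $6/7$ and $1/7$. Let another have risks $0.1$ and $0.6$ in proportions $3/5$ and $2/5$. Their reproductive numbers are $5$ and $20/9$. Yet with a common $\rho\in(0,1)$ and $\alpha^n=p^n$, the laws of their count series are within $C\sqrt{T/N}$ in total variation.

Section 2 explains where the summaries (1) come from, using agents that do not interact. Section 3 states the main theorem and the three propositions behind it. Section 4 discusses scope and open questions. Proofs are in the appendices.

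## 2 Non-interacting agents

### 2.1 Static model

The following heuristic is not used in the proofs. Suppose that the states $X_t^n\sim\mathrm{Ber}(p^n)$ are independent across agents and times. The $k$th cumulant of the count is then $N$ times the average of a polynomial of degree $k$ in $p$. Its sample version has error of order $N^{k/2}T^{-1/2}$. The $k$th moment of $p$ should therefore become visible when $T\gg N^{k-2}$.

In the SIS model, types are two-dimensional, and every fluctuation of the count acts back on all agents. This feedback could reveal additional features of $\nu$. It could also cancel features that would otherwise be visible. Most of our work goes into excluding both possibilities.

### 2.2 One agent under a prescribed prevalence

Start one agent from $\mathrm{Ber}(p)$, and replace $I_t/N$ by a deterministic sequence $a+b_t$. Over a finite horizon, set

$$
\Lambda_{p,r}(\varphi,b)=\log\mathbb E^b\exp\Big\{\sum_t\varphi_t(X_t-p)\Big\}.
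$$

We view this as a power series in $(\varphi,b)$. A superscript $(k)$ denotes the homogeneous part of degree $k$. We also define

$$
\Gamma_r(\varphi,v)=\sum_t\log(1+\varphi_tQ_t),\qquad Q_0=1,\qquad Q_{t+1}=\kappa+\frac{(r-\kappa v_t)Q_t}{1+\varphi_tQ_t}.\tag{2}
$$

**Lemma 2.1.** The series $\Lambda_{p,r}$ has no terms of degree zero or one. For $k\ge2$,

$$
\Lambda^{(k)}_{p,r}=p(1-p)\sum_{i=0}^{k-2}p^i\Lambda_{k,i}(r;\varphi,b),\qquad \Lambda_{k,k-2}=-\Gamma_r^{(k)}(\varphi,b/a),
$$

where the $\Lambda_{k,i}$ are polynomials whose coefficients depend only on $a$. In particular,

$$
\Lambda^{(2)}_{p,r}=p(1-p)\Big\{\frac12\sum_{s,t}r^{|t-s|}\varphi_s\varphi_t+\frac\kappa a\sum_{s<t}r^{t-s-1}\varphi_tb_s\Big\}.\tag{3}
$$

The proof is in Appendix A.1. Up to order $k$, both the fluctuations of a population and its response to prevalence therefore depend on $\nu$ only through $a,M_0,\ldots,M_{k-2}$.

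## 3 Susceptible-Infected-Susceptible model

### 3.1 Thresholds for estimation

For small $\delta>0$, let $\Theta_\delta$ be the set of pairs $\theta=(\nu,\rho)$ such that

$$
\nu\{\lambda\ge\delta,\ \gamma\ge\delta,\ \lambda+\gamma\le1-\delta\}=1,\qquad \nu(\lambda/\gamma)\ge1+\delta,\qquad \rho\in[\delta,1-\delta].
$$

This set is compact under weak convergence. On it, $a$ is continuous, and $a,p,r$ stay away from $0$ and $1$. The condition $\lambda+\gamma<1$ holds whenever the time step is short enough.

Let $\mathcal P_{N,\delta}$ be the set of populations of size $N$ with $\theta_N\in\Theta_\delta$ and $N^{-1}\sum_n\alpha^n\ge\delta$. The statistician knows only $N$ and $\delta$. We call the choice $\alpha^n=p^n$ the *equilibrium start*.

A *functional* is a map $\Phi$ from $\bigcup_\delta\Theta_\delta$ to a metric space that is continuous on each $\Theta_\delta$. It is *learnable* with horizons $T=T_N$ if, for every $\delta$, there are estimators $\hat\Phi_N(Y_{0:T})$ such that

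$$
\sup_{\mathcal P_{N,\delta}}\mathbb P\big\{d(\hat\Phi_N,\Phi(\theta_N))>\epsilon\big\}\longrightarrow0\qquad\text{for every }\epsilon>0 .
$$

The *order* of $\Phi$ is the smallest $j\ge0$ such that $\Phi$ is a function of $S_j$. It is infinite if there is no such $j$.

**Theorem 3.1.** Suppose that $T_N/\log N\to\infty$.

1. A functional of finite order $j$ is learnable if and only if $T_N/N^j\to\infty$.
2. A functional of infinite order is learnable if and only if $\log T_N/\log N\to\infty$.

**Corollary 3.1.** Suppose that $T_N/\log N\to\infty$.

1. The reporting rate $\rho$, the prevalence $a$ and the variance of the risks are learnable.
2. For $k\ge3$, the moment $\nu(p^k)$ is learnable if and only if $T_N/N^{k-2}\to\infty$.
3. Each of $R_0$, the distribution of $\lambda/\gamma$, and $\nu$ is learnable if and only if $\log T_N/\log N\to\infty$.

We can also quantify the error that remains with a series of polynomial length. Let $W_1$ be the Wasserstein distance.

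**Corollary 3.2.** Let $\delta\le1/16$ and $j\ge0$. Suppose that $T_N/(N^j+\log N)\to\infty$ and $T_N=o(N^{j+1})$. Then, for all large $N$,

$$
\frac c{j+1}\le\inf_{\hat\nu}\sup_{\mathcal P_{N,\delta}}\mathbb E\,W_1(\hat\nu,\nu_N)\le\frac C{j+1},
$$

where $c,C>0$ depend only on $\delta$. The same bounds hold for the distribution of $\lambda/\gamma$.

In these regimes the minimax error has order $\log N/\log(NT)$. The three results are proved in Appendix E from the propositions below.

### 3.2 Exchanging a group of agents

**Proposition 3.1.** Fix $\delta$ and integers $j\ge0$ and $m,K\ge1$. Consider two populations of size $N$ with parameters in $\Theta_\delta$, equilibrium starts, and the same $S_j$. Suppose that their types differ only among the first $m$ agents. Then, for $1\le T\le N^K$, the total variation distance between their laws of $Y_{0:T}$ is at most

$$
C\,(T/N^{j+3})^{1/2},\qquad C=C(\delta,j,m,K).
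$$

Exchanging $N/m$ groups one at a time, as in Lindeberg's method, costs $C(T/N^{j+1})^{1/2}$. This gives the example of Section 1.2.

The proof, in Appendix B, reveals the trajectories of all agents outside the group. What remains is a weakly observed hidden Markov model with $2^m$ states. Lemma 2.1 makes the two likelihoods agree through order $j+2$ in the strength of the observations.

### 3.3 Estimation from cumulants

For a vector of nonnegative lags $l=(l_1,\ldots,l_k)$, consider the empirical distribution of $(Y_{t+l_1},\ldots,Y_{t+l_k})$ over $T/2\le t\le T-\max_il_i$. Let $\hat C_l$ be its joint cumulant divided by $N$, or zero if this range of times is empty.

**Proposition 3.2.** For each $l$ there is a continuous function $C_l$ on $\Theta_\delta$ with the following property. Take any sequence of populations in $\mathcal P_{N,\delta}$ with $N\to\infty$ and $\theta_N\to\theta$. If $T/\log N\to\infty$, $T/N^{k-2}\to\infty$ and $T\le N^K$ for a fixed $K$, then $\hat C_l\to C_l(\theta)$ in probability.

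**Proposition 3.3.** If $\theta,\theta'\in\Theta_\delta$ and $C_l(\theta)=C_l(\theta')$ for all $l$ of length at most $j+2$, then $S_j(\theta)=S_j(\theta')$.

The proofs are in Appendices C and D. Proposition 3.3 says that feedback cancels none of the information in Lemma 2.1. It holds at every parameter, with no genericity condition and no regularity assumption on $\nu$. We use spectral factorization for second cumulants and a Wiener–Hopf argument for third cumulants. For higher cumulants we study singularities at complex frequencies.

Our estimator matches cumulants. Enumerate the lag vectors of length at most $j+2$ as $l^{(1)},l^{(2)},\ldots$. Discard any observations after time $N^{j+1}$, and choose

$$
\hat\theta^{(j)}\in\arg\min_{\theta\in\Theta_\delta}\sum_{i\ge1}2^{-i}\min\{1,|\hat C_{l^{(i)}}-C_{l^{(i)}}(\theta)|\}.\tag{4}
$$

## 4 Discussion

Theorem 3.1 applies to every inference method, including those with access to the exact likelihood. When $\log N\ll T\lesssim N$, every learnable functional is already determined by the limiting mean and autocovariances of the counts. Uniformly consistent inference about any other functional requires further assumptions or further data.

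Such assumptions can help a great deal. The logistic specification with known covariates used by Ju, Heng and Jacob (2021) is a restriction of this kind, and our lower bounds do not apply to it directly. For another example, suppose that $p$ is a function of $r$ under $\nu$. Under the measure $p(1-p)\nu$, the first two conditional moments of $p$ given $r$ are $dM_1/dM_0$ and $dM_2/dM_0$. Thus $S_2$ shows that the conditional variance is zero, and it determines $\nu$. At such a parameter, $\hat\theta^{(2)}$ is consistent once $T\gg N^2$.

Several questions remain. Our lower bounds use equilibrium starts, and an observed outbreak from a known initial state may carry further information. We have not treated perfect reporting, sparse networks or models with immunity. Finally, we make no claim that (4) is cheap to compute or accurate in small populations.

## A Preliminaries

Throughout the appendices, times are at most a fixed power of $N$. Constants may depend on this power, on $\delta$, and on fixed integers such as the order of a moment. A quantity is *negligible* if it is $O(N^{-s})$ for every $s$. For a finite population, $a,p,r,\kappa$ are computed from $\nu_N$.

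### A.1 One agent

*Proof of Lemma 2.1.* Put $z_t=e^{\varphi_t}-1$. Let $py_t$ be the probability that $X_t=1$ after tilting by $\exp\sum_{s<t}\varphi_sX_s$. The forward recursion gives $y_0=1$ and

$$
y_{t+1}=\kappa\Big(1+\frac{b_t}a\Big)+\Big(r-\frac{\kappa pb_t}a\Big)\frac{(1+z_t)y_t}{1+pz_ty_t},\qquad
\Lambda_{p,r}=\sum_t\{\log(1+pz_ty_t)-p\varphi_t\}.
$$

Every occurrence of $p$ multiplies $z_t$, $b_t$ or $\varphi_t$. Hence $\Lambda^{(k)}_{p,r}$ is polynomial in $(p,r)$, of degree at most $k$ in $p$. It vanishes at $p=0$. It also vanishes at $p=1$, where $y_t\equiv1$. It is therefore divisible by $p(1-p)$, and it is zero for $k\le1$.

To extract the coefficient of $p^k$, substitute $(\varphi/p,b/p)$ and let $p\to\infty$ in each coefficient. The recursion becomes (2) with $v=b/a$. Finally, (3) follows from the identities $\mathrm{Cov}(X_s,X_t)=p(1-p)r^{|t-s|}$ and, for $s<t$, $\partial_{b_s}\mathbb E^bX_t=\lambda(1-p)r^{t-s-1}$, both at $b=0$. ∎

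### A.2 Concentration

For $f\in\mathbb R^N$, set

$$
Z_t(f)=\sum_nf^n(X_t^n-p^n),\qquad \|f\|=\max_n\kappa^n|f^n|,\qquad Af=rf+\nu_N(\lambda(1-p)f).
$$

A direct calculation gives

$$
\mathbb E[Z_{t+1}(f)\mid X_t]=Z_t(Af)-N^{-1}Z_t(1)Z_t(\lambda f).\tag{5}
$$

The operator $A$ is positive, and $A(1/\kappa)=1/\kappa-\nu_N(p^2)/a\le1/\kappa-a$. Thus $\|Af\|\le q\|f\|$ for some $q=q(\delta)<1$.

**Lemma A.1.** Under the equilibrium start, $\|Z_t(f)\|_{L^s}\le C\sqrt N\|f\|$ for each fixed $s\ge1$.

*Proof.* Let $\sigma$ be the first time at which $|Z_t(1)|>(1-q)N/2$. Put $m_t=\sup_{\|f\|\le1}\|Z_t(f)1\{\sigma\ge t\}\|_{L^s}$. Equation (5) and Hoeffding's inequality give

$$
m_0\le C\sqrt N,\qquad m_{t+1}\le\tfrac12(1+q)m_t+C\sqrt N .
$$

Hence $m_t\le C\sqrt N$, and Markov's inequality gives $\mathbb P(\sigma=t)\le CN^{-s/2}$. Since $s$ is arbitrary, stopping within polynomial time has negligible probability. As $|Z_t(f)|\le CN\|f\|$, the indicator can be removed. ∎

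### A.3 Coupling

We realize the chain with independent uniform variables $U_t^n$. Set $X_{t+1}^n=1$ if $U_t^n\le\lambda^nI_t/N$, set $X^n_{t+1}=0$ if $U_t^n>1-\gamma^n$, and otherwise keep the state.

**Lemma A.2.** Let $X,X'$ have the same rates and use the same uniform variables, independent of $(X_0,X_0')$. Suppose that $\mathbb P(I_0<c_1N)$ is negligible for a fixed $c_1>0$. Suppose also that $X_0'$ has the law, at some time, of the chain with equilibrium start. Then $\mathbb P(X_t\ne X'_t)\le CNe^{-ct}$, up to a negligible term.

*Proof.* Put $V_t=\sum_nX_t^n/\gamma^n$, so that $I_t\le V_t\le I_t/\delta$. We have

$$
\mathbb E[V_{t+1}\mid X_t]\ge\max\{V_t+I_t(\delta-V_t/N),\ \delta V_t\}.
$$

Let $v=\min(c_1,\delta^2/4)$. If $V_t\ge vN$, the right side is at least $(1+\delta^2/2)vN$: use the first expression when $V_t\le\delta N/2$, and the second otherwise. By Hoeffding's inequality, $V_t$ stays above $vN$ outside an event of negligible probability.

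Let $d^n=|X_t^n-X_t'^n|$ and $|d|=\sum_nd^n$. The conditional probability that agent $n$ disagrees at time $t+1$ is at most

$$
d^n\{1-\gamma^n-\lambda^n\min(I_t,I'_t)/N\}+(1-X_t'^n)\lambda^n|d|/N .
$$

Put $D_t=\sum_nd^n/\gamma^n$. Since $\nu_N(\lambda(1-p)/\gamma)=\nu_N(p)/a=1$, we obtain

$$
\mathbb E[D_{t+1}\mid X_t,X_t']\le D_t-\frac{|d|}N\{\delta\min(I_t,I_t')-|Z_t'(\lambda/\gamma)|\}.
$$

By the first paragraph and Lemma A.1, this is at most $(1-c)D_t$ outside an event of negligible probability. Iterating and using $\mathbb P(X_t\ne X_t')\le\mathbb ED_t$ finishes the proof. ∎

## B Comparing two populations

*Proof of Proposition 3.1.* Put $k=j+2$, and denote the two laws by $\mathbb P$ and $\mathbb P'$. We may assume that $N$ is large.

Reveal $X_0^{m+1:N}$, which has the same law under both. At step $t$, reveal $O_t=(Y_t,X_{t+1}^{m+1:N})$. It suffices to compare the laws of these enlarged observations. Write $\mathcal G_t$ for the information revealed before $O_t$, and set $B_t=\sum_{n>m}X_t^n$ and $x_t=X_t^{1:m}$.

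Given $\mathcal G_t$ and $x_{0:t}$, the variables $O_t$ and $x_{t+1}$ are independent. The mass function $h_t(\cdot\mid s)$ of $O_t$ depends on the hidden states only through $s=|x_t|$, and it is the same in both populations.

**Step 1: the observations are weak.** Define

$$
W_t=\sum_{n>m}(1-X_t^n)\frac{X_{t+1}^n-\lambda^nB_t/N}{1-\lambda^nB_t/N},\qquad
\xi_t=\frac1{\sqrt N}+\frac{|B_t-Na|+|Y_t-\rho B_t|+|W_t|}N .
$$

Lemma A.1 and Hoeffding's inequality show that $\sqrt N\xi_t$ has bounded moments of every order. Call $t$ *good* if $\xi_t\le c_0$, where $c_0\le1/(2m)$ is a sufficiently small constant. Outside an event of negligible probability, all times are good.

At a good time, $B_t$ and $B_t-Y_t$ are at least $cN$. The ratio $\omega_t(s)=h_t(O_t\mid s)/h_t(O_t\mid0)$ equals

$$
(1-\rho)^s\frac{\binom{B_t+s}{Y_t}}{\binom{B_t}{Y_t}}
\prod_{n>m:\,X_t^n=0}\Big(1+\frac s{B_t}\Big)^{X_{t+1}^n}\Big(1-\frac{\lambda^ns}{N-\lambda^nB_t}\Big)^{1-X_{t+1}^n}.
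$$

This is holomorphic in $s$. For complex $|s|\le\sqrt N$, expanding the logarithms gives

$$
\log\omega_t(s)=s\Big\{\log\frac{(1-\rho)B_t}{B_t-Y_t}+\frac{W_t}{B_t}\Big\}+O\Big(\frac{|s|+|s|^2}N\Big).
$$

The braces are $O(\xi_t)$, so $\omega_t$ is bounded on $|s|\le1/\xi_t$. By Cauchy's estimates, its $i$th derivative is $O(\xi_t^i)$ on $[0,m]$. The same bound therefore holds for its $i$th forward difference at zero, denoted $\omega_{t,i}$, for $i\le m$.

**Step 2: the likelihoods agree to order $k$.** For $\eta\in[0,1]$, put

$$
\omega_t^\eta(s)=\sum_{i=0}^m\eta^i\binom si\omega_{t,i},\qquad b_t^\eta(s)=\eta(B_t/N-a)+\eta^2s/N .
$$

For $i\ge1$ and $s\in[0:m]$, their $i$th derivatives in $\eta$ are $O(\xi_t^i)$. Let $P^b$ be the path law of the group under the prescribed prevalence $a+b$. When all times up to $t$ are good, define

$$
\mathcal L_t(\eta)=\sum_{x_{0:t}}P^{b^\eta(|x|)}(x_{0:t})\prod_{u=0}^t\omega_u^\eta(|x_u|),\qquad D_t=\mathcal L_t/\mathcal L_{t-1},\qquad \mathcal L_{-1}=1,
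$$

where $b^\eta(|x|)=(b_u^\eta(|x_u|))_u$. Then $\mathcal L_t(0)=1$, and $D_t(1)h_t(O_t\mid0)$ is the conditional probability of $O_t$ given $\mathcal G_t$.

Expand the polynomial $P^b$ as $\sum_\alpha b^\alpha\partial_b^\alpha P^0/\alpha!$. The coefficient of $\eta^i$ in $b^\eta(|x|)^\alpha\prod_u\omega_u^\eta(|x_u|)$ is a polynomial in the counts $|x_u|$. It has degree at most $i-|\alpha|$, and it vanishes if $i<|\alpha|$. Hence the coefficient of $\eta^i$ in $\mathcal L_t$ is a linear combination, with the same weights in both populations, of the Taylor coefficients of degree at most $i$ of

$$
\mathbb E^b\exp\sum_u\varphi_u|x_u|=\exp\sum_{n\le m}\Big\{p^n\sum_u\varphi_u+\Lambda_{p^n,r^n}(\varphi,b)\Big\}.
$$

The populations share $S_j$ and all agents outside the group. The two groups thus have equal sums of $p$, and equal sums of $p^{i+1}(1-p)f(r)$ for every $f$ and $i\le j$. By Lemma 2.1, the Taylor coefficients agree up to degree $k$. Therefore $D_t-D_t'$ and its first $k$ derivatives vanish at $\eta=0$.

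**Step 3: the remainder is uniform in time.** We have $D_t(\eta)=\pi_t^\eta(\omega_t^\eta)$, where the predictive filter satisfies $\pi_{t+1}^\eta=\mathcal F_t(\eta,\pi_t^\eta)$. The map $\mathcal F_t$ reweights by $\omega_t^\eta$, normalizes, and applies the transition at prevalence $a+b_t^\eta$.

At prevalence $a$, all entries of the group's transition matrix are bounded below. The matrix therefore contracts vectors of total mass zero in $\ell^1$. For small $c_0$, the differential of $\mathcal F_t$ in $\pi$ consequently has norm at most some $q_1<1$ on these vectors. Moreover, $\partial_\eta^i\partial_\pi^h\mathcal F_t=O(\xi_t^i)$.

For $n\ge1$, let $d_{n,t}=\sup_{\eta\in[0,1]}\|\partial_\eta^n\pi_t^\eta\|_1$ if all times before $t$ are good, and let $d_{n,t}=0$ otherwise. Then $d_{n,0}=0$, and the chain rule gives

$$
d_{n,t+1}\le q_1d_{n,t}+C\sum\xi_t^i\,d_{n_1,t}\cdots d_{n_h,t}.
$$

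The sum is over $i+n_1+\cdots+n_h=n$ with $1\le n_1,\ldots,n_h<n$. By Hölder's inequality and induction on $n$, the variables $N^{n/2}d_{n,t}$ have bounded moments of every order. This argument uses only the moments of $\xi_t$, so it applies under $\mathbb P$ to the filters of both populations.

Set $\chi_t=D_t'(1)/D_t(1)-1$ if all times up to $t$ are good, and $\chi_t=0$ otherwise. For small $c_0$, Step 2 and Taylor's theorem give

$$
|\chi_t|\le\tfrac12,\qquad \mathbb E\chi_t^2\le CN^{-k-1}.
$$

**Step 4: total variation.** If all times before $t$ are good, then

$$
\mathbb E[\chi_t\mid\mathcal G_t]=\mathbb P'(t\text{ good}\mid\mathcal G_t)-\mathbb P(t\text{ good}\mid\mathcal G_t).
$$

When $|B_t-Na|\le c_0N/2$, Hoeffding's inequality shows that both probabilities are exponentially close to one, whatever the hidden state. Hence $\mathbb E|\mathbb E[\chi_t\mid\mathcal G_t]|$ is negligible.

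When all times are good, the likelihood ratio is $\prod_t(1+\chi_t)$. Up to negligible terms, the total variation distance is therefore at most

$$
\mathbb E\min\Big\{1,\Big|\sum_t\chi_t\Big|+\sum_t\chi_t^2\Big\}\le2\Big(\sum_t\mathbb E\chi_t^2\Big)^{1/2}\le C(T/N^{k+1})^{1/2}.
$$

Here we used the orthogonality of martingale differences and $\min(1,x)\le\sqrt x$. ∎

## C Cumulants of the counts

### C.1 Uniform bounds

Bounds of the following kind are known in other mean-field systems as estimates on the size of chaos (Paul, Pulvirenti and Simonella, 2019; Duerinckx, 2021).

**Lemma C.1.** Assume the equilibrium start.

1. We have $|\mathrm{cum}(Z_{t_1}(f_1),\ldots,Z_{t_k}(f_k))|\le CN\prod_i\|f_i\|$.
2. Let $k\ge2$, $\theta_N\to\theta$ and $t=t_N\to\infty$. For finitely supported $\varphi$, the quantity $N^{-1}\mathrm{cum}_k(\sum_s\varphi_sI_{t+s})$ converges to a limit $c_k(\theta;\varphi)$ that is continuous in $\theta$.

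*Proof.* We use two classical identities. The first (Brillinger, 1969) says that if $\mathcal K_i$ are the conditional cumulants of $V$ given a $\sigma$-field, then

$$
\mathrm{cum}_k(V)=\sum_\pi\mathrm{cum}(\mathcal K_{|J|}:J\in\pi),
$$

where $\pi$ ranges over partitions of $[1:k]$. The second (Leonov and Shiryaev, 1959) says that a joint cumulant of products is a sum over those partitions of all the factors whose blocks connect the products. Each partition contributes the product of the joint cumulants of its blocks.

Consider statistics $V=\sum_{s\le t}Z_s(f_s)$ of *size* $\sum_s\|f_s\|\le1$. Form $V'$ by replacing $Z_t(f_t)$ with $Z_{t-1}(Af_t)$. This reduces the size by at least $(1-q)\|f_t\|$. Conditionally on $X_{0:t-1}$,

$$
\mathcal K_1=V'-N^{-1}Z_{t-1}(1)Z_{t-1}(\lambda f_t),
$$

$$
\mathcal K_i=\sum_n(f_t^n)^i\{X_{t-1}^n\beta_i(1-\gamma^n)+(1-X_{t-1}^n)\beta_i(\lambda^nI_{t-1}/N)\},\qquad i\ge2,
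$$

where the polynomial $\beta_i(x)$ is the $i$th cumulant of $\mathrm{Ber}(x)$. Each $\mathcal K_i$ is thus a finite linear combination of monomials $N^{1-d}V_1\cdots V_d$ in statistics of size at most one. All coefficients are $O(\|f_t\|)$, except that of $V'$.

Apply the two identities. One term is $\mathrm{cum}_k(V')$. A constant monomial contributes only when it stands alone, and it then gives $O(N\|f_t\|)$. Every other term involves $n\le k$ monomials with $D$ factors in total, divided into blocks of sizes $k_1,\ldots,k_h$. Connectedness gives $e:=D-n-h+1\ge0$. The term is bounded by

$$
C\|f_t\|\,N^{1-e}\prod_{i=1}^h\frac{|\text{cumulant of block }i|}N,\qquad\text{and}\qquad\sum_i(k_i-1)=n-1+e.\tag{6}
$$

If $n=k$ in such a term, then $D>k$.

We show by induction on $m\ge2$ that all joint cumulants of order $k$ are $O(N^{1+(k-m)_+/2})$, for every $k$. The case $m=2$ follows from Lemma A.1. To pass from $m$ to $m+1$, we use an inner induction on $k$, the case $k=1$ being immediate. Note that $\sum_i(k_i-m)_+\le(n+e-m)_+$, and likewise with $m+1$ in place of $m$. There are three cases in (6).

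- If $e\ge1$, the outer hypothesis gives the exponent $1-e+(k+e-m)_+/2$.
- If $e=0$ and all $k_i<k$, the inner hypothesis gives the exponent $1+(k-m-1)_+/2$.
- Otherwise $e=0$, one block has size $k$, and $n=k$. The other blocks are singletons, and there is at least one because $D>k$. Means are $O(\sqrt N)$, so the exponent is at most $1/2+(k-m)_+/2$.

In all cases,

$$
|\mathrm{cum}_k(V)-\mathrm{cum}_k(V')|\le C\|f_t\|N^{1+(k-m-1)_+/2}.
$$

Iterate down to time zero, where independence gives cumulants of size $O(N)$. The successive values of $\|f_t\|$ sum to at most $1/(1-q)$. Polarization then completes the induction, and taking $m\ge k$ proves part 1.

By part 1, the terms in (6) with $e\ge1$ or with a singleton block are $O(\sqrt N\|f_t\|)$. Thus, for $k\ge2$,

$$
N^{-1}\mathrm{cum}_k(V)=N^{-1}\mathrm{cum}_k(V')+\Psi+O(N^{-1/2}\|f_t\|),\tag{7}
$$

where $\Psi$ is a fixed polynomial in $\nu_N$-averages and in cumulants of orders $2,\ldots,k-1$ divided by $N$.

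We prove convergence by induction on $k$, for all statistics built from continuous functions of the type at fixed lags from $t$. Iterate (7) a fixed number $i$ of times. The test functions that arise converge uniformly as $N\to\infty$. Each $\Psi$ therefore converges, by part 1 and the induction hypothesis. The remaining statistic has size $O(q^i)$, so its contribution is uniformly small. Letting $i\to\infty$ gives a limit that depends only on $\theta$ and the statistic. Since this holds along every approximating sequence, a diagonal argument gives continuity in $\theta$. ∎

### C.2 Sample cumulants

*Proof of Proposition 3.2.* Binomial reporting gives

$$
\log\mathbb E\exp\sum_tu_tY_t=\log\mathbb E\exp\sum_tI_t\log(1-\rho+\rho e^{u_t}).\tag{8}
$$

Under the equilibrium start, Lemma C.1 therefore shows that the cumulants of $Y$ are $O(N)$. Together with $\mathbb EI_t/N\to a$, it also shows that they converge after division by $N$. Their limits define the continuous functions $C_l$.

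Since $T/\log N\to\infty$, Lemma A.2 allows us to assume the equilibrium start. It also shows that the laws of $X_t$, for $t\in[T/2,T]$, differ negligibly in total variation.

Put $\tilde Y_t=(Y_t-N\rho a)/\sqrt N$. Its joint cumulants are bounded, and those of order at least three are $O(N^{-1/2})$. Iterating (5) and using Lemma A.1 gives

$$
\mathrm{Cov}(\tilde Y_t,\tilde Y_{t+s})=O(q^s+N^{-1/2}).
$$

By the Leonov–Shiryaev identity, the same bound holds for the covariance between a fixed monomial in $\tilde Y$ and its translate by $s$. For $s\ge\log^2N$, that covariance is negligible: apply Lemma A.2 with two independent initial states.

These covariances have a bounded absolute sum over $s\le T$. Each empirical moment of $\tilde Y$ is therefore within $O_{\mathbb P}(T^{-1/2})$ of the corresponding moment at time $\lceil T/2\rceil$. Cumulants are polynomials in moments, so

$$
\hat C_l=C_l(\theta)+o(1)+O_{\mathbb P}(N^{k/2-1}T^{-1/2}).\qquad∎
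$$

### C.3 The contribution of $M_{k-2}$

Write $M=M_0$. Define convolution operators on $\ell^1(\mathbb Z)$ by

$$
\Sigma_{ts}=\int r^{|t-s|}M(dr),\qquad G_{ts}=\frac{1\{s<t\}}a\int\kappa r^{t-s-1}M(dr).
$$

The norm of $G$ is $\nu(p(1-p))/a<1$. Set $L=a^{-1}(1-G)^{-1}\Sigma$.

From now on, $\Gamma_r^{(k)}$ denotes the two-sided version of (2), in which the recursion starts at $-\infty$. Solving the recursion degree by degree involves only products and convolutions with $(r^i)_{i\ge0}$. Hence $\Gamma_r^{(k)}$ is a continuous form on $\ell^1\times\ell^1$, uniformly for $r$ in compact subsets of $(0,1)$.

**Lemma C.2.** Let $\psi=(1-G^\top)^{-1}\varphi$. Then $c_2(\theta;\varphi)=\psi^\top\Sigma\psi$. If $k\ge3$ and $S_{k-3}(\theta)=S_{k-3}(\theta')$, then

$$
c_k(\theta;\varphi)-c_k(\theta';\varphi)=-k!\int\Gamma_r^{(k)}(\psi,L\psi)\,(M_{k-2}-M'_{k-2})(dr).
$$

*Proof.* We use a finite version of the response-field expansion of Martin, Siggia and Rose (1973). Fix a horizon, assume the equilibrium start, and put $\Lambda=\int\Lambda_{p,r}\,d\nu_N$.

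Let $P^b$ be the law of $N$ independent agents under the prevalence $a+b$. The interacting system gives a path $x$ the probability $P^b(x)$ evaluated at $b_t=|x_t|/N-a$. Taylor expansion of this polynomial in $b$ gives the exact identity

$$
\mathbb E\exp\sum_t\varphi_tZ_t(1)=\exp\Big(N^{-1}\sum_t\partial_{\varphi_t}\partial_{b_t}\Big)e^{N\Lambda(\varphi,b)}\Big|_{b=0}.
$$

Expand the exponentials, differentiate $k$ times at zero in the direction $\varphi$, and distribute the derivatives by Leibniz's rule. Each term is described by a graph:

- a vertex is a derivative of $N\Lambda$ at zero;
- an edge with label $t$ pairs $\partial_{\varphi_t}$ with $\partial_{b_t}$ and carries a factor $N^{-1}$;
- each of the $k$ external legs is a derivative in the direction $\varphi$.

Weights multiply over connected components. By the exponential formula, the $k$th cumulant is the sum over connected graphs.

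The contributing graphs have size bounded independently of $N$. Indeed, the coefficient of $\varphi^\alpha$ in $\Lambda_{p,r}$ is a multiple of a cumulant of one agent. Each moment of that agent is affine in $b_s$, and it depends on $b_s$ only if it involves a later time. The coefficient thus has degree at most $\sum_{t>s}\alpha_t$ in $b_s$. So the number of edges with label $s$ is at most $k$ plus the number with later labels.

A graph with $v$ vertices and $e$ edges carries the factor $N^{v-e}$. After division by $N$, only trees survive as $N\to\infty$. Counting legs, every vertex has valence at least two, and in a tree the excesses of the valences over two sum to $k-2$.

Consider the paths that start at a given leg and pass through bivalent vertices. Let $\psi$ and $b$ be their total weights when they end at a $\varphi$-derivative and at a $b$-derivative, respectively. By (3), these satisfy

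$$
\psi=\varphi+G^\top\psi,\qquad b=\Sigma\psi+Gb\tag{9}
$$

on the finite horizon. For $k=2$, the sum over trees is $\varphi^\top b=\psi^\top\Sigma\psi$.

For $k\ge3$, the trees whose valences are all below $k$ have equal weights under $\theta$ and $\theta'$, by Lemma 2.1. Every other tree has one vertex of valence $k$, joined to the legs by paths of bivalent vertices. These trees sum to $k!\,\Lambda^{(k)}(\psi,b)$. By Lemma 2.1, the difference between $\theta$ and $\theta'$ is

$$
-k!\int\Gamma_r^{(k)}(\psi,b/a)\,(M_{k-2}-M'_{k-2})(dr).
$$

Finally, move the initial time to $-\infty$. The Neumann series for (9) converge in $\ell^1$ to the two-sided solutions, up to the last time in the support of $\varphi$. Later values of $b$ play no role. This iterated limit equals the joint limit of Lemma C.1, since $t_N$ may grow arbitrarily slowly there. ∎

## D Identification from cumulants

This appendix proves Proposition 3.3. With $\kappa=1-r$, define

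$$
g(w)=\frac1a\int\frac{\kappa\,M(dr)}{1-rw},\qquad H(w)=1-wg(w),\qquad \Sigma(w)=\int\frac{(1-r^2)\,M(dr)}{(1-rw)(1-r/w)} .
$$

On the sequence $(w^t)$, the operators $\Sigma$, $1-G$ and $L$ act as multiplication by $\Sigma(w)$, $H(1/w)$ and

$$
\ell(w)=\frac{\Sigma(w)}{aH(1/w)} .
$$

We have $|g|<1$ on the closed unit disc. Also, $wg(w)$ is nonreal for nonreal $w$ and negative for $w<0$. Hence $H$ has no zeros off $[0,\infty)$. The function $\ell$ is holomorphic there and near $1$, and $\ell(1)>0$. Partial fractions give

$$
(1-1/w)\Sigma(w)/a=g(w)-g(1/w)/w.\tag{10}
$$

We will also use the expansions $\ell(w)=O(1/w)$ at infinity and $\ell(w)=-\beta w+O(w^2)$ at zero, where

$$
\beta=\frac{\int(1+r)\kappa r^{-1}M(dr)}{a+\int\kappa r^{-1}M(dr)}<2.\tag{11}
$$

### D.1 Second cumulants

By Lemma C.2 and (8), the limiting covariances of $Y$ determine the function

$$
\rho^2\mathcal S(w)+\rho(1-\rho)a,\qquad \mathcal S(w)=\frac{\Sigma(w)}{H(w)H(1/w)},
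$$

on the unit circle. They therefore determine its continuation to $\mathbb C\setminus[0,\infty)$. As $w\to0$ along the negative axis, $\mathcal S(w)\to0$. We recover $\rho(1-\rho)a$. The limiting mean is $\rho a$, so we obtain $\rho$, $a$ and $\mathcal S$.

The function $f=(1-g)/H$ is holomorphic and has no zeros near the closed unit disc, and $f(1)=1$. On the unit circle, multiplying (10) by $1-w$ gives $|1-w|^2\Sigma/a=|H|^2-|1-g|^2$. Hence

$$
|f(w)|^2=1-|1-w|^2\mathcal S(w)/a .
$$

This determines the harmonic function $\log|f|$, and then $f$. We recover $g=(1-f)/(1-wf)$, whose Taylor coefficients are the moments of $\kappa M/a$. Thus $S_0$ is determined.

### D.2 Reduction for higher cumulants

We proceed by induction. Let $k\ge3$, suppose that $S_{k-3}(\theta)=S_{k-3}(\theta')$, and suppose that the limiting cumulants of $Y$ agree up to order $k$. The change of variables in (8) is invertible, so $c_k(\theta;\cdot)=c_k(\theta';\cdot)$.

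Put $\Delta=M_{k-2}-M'_{k-2}$, a signed measure with compact support in $(0,1)$. We must prove that $\Delta=0$. Since $1-G^\top$ is invertible and finitely supported sequences are dense, Lemma C.2 gives

$$
\int\Gamma_r^{(k)}(\psi,L\psi)\,\Delta(dr)=0\qquad\text{for all }\psi\in\ell^1(\mathbb Z).
$$

This form is shift invariant, and its symmetric kernel must vanish. Taking Fourier transforms gives

$$
\int F_r(w)\,\Delta(dr)=0\tag{12}
$$

whenever $|w_1|=\cdots=|w_k|=1$ and $\prod_iw_i=1$. Here $F_r(w)$ is the coefficient of $\epsilon_1\cdots\epsilon_k$ in $\log(1+\psi_0Q_0)$, where $Q$ is the solution of the two-sided recursion (2) with bounded coefficients and with inputs

$$
\psi_t=\sum_i\epsilon_iw_i^t,\qquad v_t=\sum_i\epsilon_i\ell(w_i)w_i^t .
$$

For $J\subseteq[1:k]$, write $w_J$ and $\epsilon_J$ for the corresponding products. We claim that if $w_J\ne1$ for all proper nonempty $J$, then

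$$
F_r(w)=\sum_{\sigma}\prod_{i=1}^{k-1}P_r(w_{\sigma(1)}\cdots w_{\sigma(i)},\,w_{\sigma(i)}),\qquad
P_r(W,z)=\frac\kappa{W-r}\Big\{\frac W{W-1}-\ell(z)\Big\},\tag{13}
$$

where $\sigma$ ranges over the permutations of $[1:k]$.

To see this, linearize (2) by writing $Q=U/V$, with

$$
V_{t+1}=V_t+\psi_tU_t,\qquad U_{t+1}=\kappa V_{t+1}+(r-\kappa v_t)U_t .
$$

Work modulo all $\epsilon_i^2$. Seek $U_t=\sum_JU_J\epsilon_Jw_J^t$ and $V_t=\sum_JV_J\epsilon_Jw_J^t$, with sums over proper subsets and $U_\emptyset=V_\emptyset=1$. Modulo $\epsilon_{[1:k]}$, the equations are solved by

$$
(w_J-1)V_J=\sum_{i\in J}U_{J\setminus i},\qquad U_J=\sum_{i\in J}P_r(w_J,w_i)U_{J\setminus i}.\tag{14}
$$

Bounded solutions of (2) are unique degree by degree, so $Q=U/V$ modulo $\epsilon_{[1:k]}$. It follows that

$$
V_t(1+\psi_tQ_t)=V_{t+1}+\epsilon_{[1:k]}\sum_iU_{[1:k]\setminus i}.
$$

Take logarithms. The coefficient of $\epsilon_{[1:k]}$ in $\log V_t$ does not depend on $t$, because $\prod_iw_i=1$. Hence $F_r=\sum_iU_{[1:k]\setminus i}$, which is (13).

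Let $\mathcal D$ be the set of complex vectors with product one such that no proper nonempty $w_J$ is a positive real number. Formula (13) is holomorphic on $\mathcal D$. Every point of $\mathcal D$ is joined within $\mathcal D$ to the unit torus by the path $(w_i|w_i|^{-s})_i$, $0\le s\le1$. By analytic continuation, (12) holds on all of $\mathcal D$.

### D.3 Third cumulants

Let $k=3$. Take $(w_1,w_2,w_3)=(1/x,x/w,w)$, with $w$ nonreal and $x\uparrow0$. Put $e(w)=(1-g(w))/H(1/w)$. By (10), $\ell(w)=w(1-e(w))/(w-1)$.

Using the expansions of $\ell$, the six terms of (13), divided by $\kappa^2x$, have the following limits.

| $(\sigma(1),\sigma(2))$ | Limit |
|---|---|
| $(1,2)$ | $w/\{(1-w)(1-rw)\}$ |
| $(2,1)$ | $(1-\beta)/\{r(1-w)(1-rw)\}$ |
| $(1,3)$ | $0$ |
| $(3,1)$ | $e(w)/\{(w-1)(w-r)\}$ |
| $(2,3)$ | $(1-\beta)(1-e(w))/\{r^2(w-1)\}$ |
| $(3,2)$ | $e(w)(w-\beta)/\{r(w-1)(w-r)\}$ |

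Summing gives, uniformly on the support of $\Delta$,

$$
\frac{r(w-1)}{\kappa^2x}F_r\longrightarrow1+\frac{1-\beta}r-\frac{2-\beta}{1-rw}+e(w)\Big\{1-\frac{1-\beta}r+\frac{2r-\beta}{w-r}\Big\}.
$$

Set $\tilde\Delta=\kappa^2r^{-1}\Delta$. Equation (12) yields constants $C_1,C_2$ such that

$$
\frac1{H(1/w)}\Big\{C_1+\int\frac{2r-\beta}{w-r}\tilde\Delta(dr)\Big\}=\frac1{1-g(w)}\Big\{C_2+\int\frac{2-\beta}{1-rw}\tilde\Delta(dr)\Big\}.
$$

The left side is holomorphic and bounded on a neighbourhood of $\{|w|\ge1\}$. The right side is holomorphic on a neighbourhood of $\{|w|\le1\}$. By Liouville's theorem, both equal one constant $C_3$.

Recall that $H(1/w)=1-a^{-1}\int\kappa(w-r)^{-1}M(dr)$. A measure with compact support in $(0,1)$ is determined by its moments of positive order. Clearing denominators and comparing the expansions at infinity and at zero therefore gives

$$
(2r-\beta)\tilde\Delta=-C_3\kappa M/a=(2-\beta)\tilde\Delta .
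$$

Thus $(1-r)\tilde\Delta=0$, and $\Delta=0$.

### D.4 Cumulants of order four and above

Let $k\ge4$ and $J=[1:k-2]$. Fix $r_0\in(0,1)$. We examine the singularity of (13) at $w_J=r_0$. The permutations that list $J$ first contribute $\mathcal A_{k-2}\mathcal B/(w_J-r)$, where, with $U$ defined by (14),

$$
\mathcal A_n=(w_{[1:n]}-r)U_{[1:n]},\qquad \mathcal B=P_r(w_Jw_{k-1},w_{k-1})+P_r(w_Jw_k,w_k).
$$

We first show that neither factor vanishes identically when $r=r_0=w_J$. The device of sending one frequency to $1$ is modelled on soft limits of scattering amplitudes (Weinberg, 1965).

**The factor $\mathcal A_n$.** For each $n\ge2$, we find $w_1,\ldots,w_n$ with product $r$, with no proper nonempty subproduct in $(0,\infty)$, and with $\mathcal A_n\ne0$. When the product is $r$, (14) reads

$$
\mathcal A_n=-\sum_i\{r+\kappa\ell(w_i)\}U_{[1:n]\setminus i}.
$$

For $n=2$, take $(1/x,rx)$ with $x\uparrow0$. Then $\mathcal A_2=-r\kappa(2-\beta)x+O(x^2)$, which is nonzero for small $x$ by (11).

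Given a suitable vector of length $n-1$, take $(w_1e^{-s},w_2,\ldots,w_{n-1},e^s)$, with $s\to0$ along the imaginary axis. Only the orderings in which the new frequency comes first or last are unbounded. Their respective contributions give

$$
s\mathcal A_n\longrightarrow\mathcal A_{n-1}+\{1+\kappa\ell(1)/r\}\mathcal A_{n-1}\ne0 .
$$

**The factor $\mathcal B$.** Take $w_{k-1}=e^s$ and $w_k=e^{-s}/r$, with $s\to0$ along the imaginary axis. For real $u$ we have $|1-ue^{-s}|\ge\sin|s|$. Dominated convergence therefore gives $s\Sigma(w_k)\to M(\{r\})$, and

$$
s\mathcal B\longrightarrow-2-\frac{\kappa\ell(1)}r-\frac{M(\{r\})}{aH(r)}<0 .
$$

**Conclusion.** We now have a vector with total product one, $w_J=r_0$ and $\mathcal A_{k-2}\mathcal B\ne0$. Perturb its arguments slightly, keeping $w_J$ and $w_{J^c}$ fixed, so that no other proper nonempty subproduct is a positive real number. This is possible because every other such subset splits $J$ or $J^c$.

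Multiply $w_1$ by $\zeta/r_0$ and $w_k$ by $r_0/\zeta$, for $\zeta$ in a small disc around $r_0$. The resulting vector belongs to $\mathcal D$ when $\zeta$ is nonreal. Since $w_{J^c}=1/\zeta$ stays away from $[0,1]$, we can write

$$
F_r=\frac{R(r,\zeta)}{\zeta-r}+\tilde R(r,\zeta).
$$

Here $R$ and $\tilde R$ are jointly continuous and holomorphic in $\zeta$, and $R(r_0,r_0)\ne0$.

For $r$ in a small interval $E$ around $r_0$, the quotient $\{R(r,\zeta)-R(r,r)\}/(\zeta-r)$ is holomorphic in $\zeta$. By (12), the Cauchy transform

$$
\int_E\frac{R(r,r)}{\zeta-r}\,\Delta(dr)
$$

thus agrees, on both sides of the real axis, with a single function holomorphic near $r_0$. The Stieltjes inversion formula recovers a finite complex measure from the jump of its Cauchy transform across the axis. Hence $R(r,r)\Delta(dr)$ vanishes near $r_0$, and so does $\Delta$. As $r_0$ was arbitrary, $\Delta=0$. This completes the proof of Proposition 3.3. ∎

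## E Thresholds and minimax rates

### E.1 Proof of Theorem 3.1

**Sufficiency.** Suppose that $T_N/N^j\to\infty$. Take any sequence of populations in $\mathcal P_{N,\delta}$, and pass to a subsequence along which $\theta_N\to\theta$. By Proposition 3.2, the objective in (4), evaluated at $\theta$, tends to zero in probability. Continuity, compactness and Proposition 3.3 then show that $\hat\theta^{(j)}$ approaches, in probability, the set

$$
\{\theta'\in\Theta_\delta:S_j(\theta')=S_j(\theta)\}.\tag{15}
$$

If $\Phi$ has order $j$, it is constant on this set. The sequence of populations was arbitrary, so $\Phi(\hat\theta^{(j)})$ is uniformly consistent.

The set (15) has $W_1$-diameter at most $C/(j+1)$, with $C$ depending only on $\delta$. Indeed, let $f$ be a 1-Lipschitz function of the type that vanishes at some point. In the coordinates $(p,r)$, the function $f/\{p(1-p)\}$ extends to a $C$-Lipschitz function on a rectangle. Jackson's linear approximation operator, applied in $p$, approximates it within $C/(j+1)$ by a sum $\sum_{i\le j}p^if_i(r)$ with continuous $f_i$. Hence

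$$
\Big|\nu(f)-\sum_{i\le j}M_i(f_i)\Big|\le\frac C{j+1}
$$

throughout (15), which proves the diameter bound.

If $\log T_N/\log N\to\infty$, these conclusions hold for every fixed $j$. Letting $j$ grow slowly enough gives a uniformly consistent estimator of $\theta_N$. Every functional is uniformly continuous on $\Theta_\delta$, so every functional is then learnable.

**Necessity.** Suppose that $T_N=O(N^{j+1})$ along a subsequence, and that $S_j(\theta)=S_j(\theta')$ while $\Phi(\theta)\ne\Phi(\theta')$. We show that $\Phi$ is not learnable. This covers both parts of the theorem.

Keep the common $a$ fixed and use the coordinates $(p,r)$. Say that two probability measures *match* if they give equal integrals to $p$ and to all $p^{i+1}(1-p)f(r)$ with $i\le j$. The measures $\nu,\nu'$ match. The following operations preserve matching, and they can be made to change the measures and enlarge the union of their supports arbitrarily little.

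1. Round $r$ to a fine finite grid.
2. Mix both measures with a small multiple of a common measure. On each grid line in use, give that measure $j+3$ atoms near the existing supports, with distinct rational values of $p$.
3. Round $p$ to a much finer rational grid containing those values. On each line, restore the moments of orders $0,\ldots,j+2$ by changing the masses of the $j+3$ atoms. The Vandermonde system is invertible, and the masses stay positive if the grid is fine enough.
4. Replace the masses by nearby positive rational ones. Matching and total mass are now linear equations with rational coefficients, so rational solutions are dense among all solutions.

Taking a common denominator $m$ gives two matching groups of $m$ agents. For a small $\epsilon>0$, we can arrange that their common mean risk is within $\epsilon^2$ of $a$.

Build a population from $\lfloor(1-\epsilon)N/m\rfloor$ groups. Give all remaining agents $\kappa=1/4$ and one common risk, chosen to make the overall mean risk equal to $a$. This risk is within $\epsilon$ of $a$. The endemic prevalence is then exactly $a$, and $R_0\ge1/(1-a)$ by Jensen's inequality. Use the equilibrium start. For large $N$, these populations belong to $\mathcal P_{N,\delta'}$, where $\delta'$ does not depend on the accuracy of the approximation.

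For $s\in[0,1]$, take a fraction $s$ of the groups, up to rounding, to be of the second kind, and the rest to be of the first kind. Let $\vartheta_s$ be the limiting parameter. By continuity, $\Phi(\vartheta_0)\ne\Phi(\vartheta_1)$ if the approximation is fine enough.

By Proposition 3.1 and the triangle inequality, the laws of the observations for $s$ and $s'$ are within

$$
C(|s-s'|+N^{-1})\,(T_N/N^{j+1})^{1/2}
$$

in total variation. Choose a finite grid of $[0,1]$ such that, along the subsequence, this bound is eventually at most $1/2$ for neighbouring points. Some neighbouring pair has $\Phi(\vartheta_s)\ne\Phi(\vartheta_{s'})$. A uniformly consistent estimator would give a test between that pair with both error probabilities tending to zero. This contradicts the total variation bound. ∎

### E.2 Proofs of Corollaries 3.1 and 3.2

The identity $\nu(p^k)=a-\sum_{i=0}^{k-2}M_i(1)$ shows that $\nu(p^k)$ has order at most $k-2$ for $k\ge2$. Part 1 of Corollary 3.1 follows.

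For the remaining claims we use interlacing cosine nodes, as in Diakonikolas, Kane and Stewart (2016, Proposition 14). Let $m\ge3$, $a=\rho=1/2$, $\kappa=1/4$ and $p=1/2+(\cos u)/4$. One group uses the angles $u=2\pi i/m$, and the other uses $u=(2i+1)\pi/m$, for $i\in[0:m-1]$.

Both parameters belong to $\Theta_{1/16}$. Their moments of $p$ agree below order $m$, so they have the same $S_{m-3}$. Their $m$th moments differ, because $\cos mu$ equals $1$ on one group and $-1$ on the other. Thus $\nu(p^m)$ has order exactly $m-2$.

For these types, $\lambda/\gamma=8/(2-\cos u)-2$. All Fourier coefficients of $1/(2-\cos u)$ are positive. The difference between its two group averages is twice the sum of its coefficients at the odd multiples of $m$. The two values of $R_0$ therefore differ for every $m$, so $R_0$ has infinite order. The same follows for the distribution of $\lambda/\gamma$ and for $\nu$, since each determines $R_0$. Theorem 3.1 now gives Corollary 3.1.

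The upper bound in Corollary 3.2 follows from the diameter bound for (15), because $\lambda/\gamma$ is a Lipschitz function of the type.

For the lower bound, take $m=j+3$. Form two populations from $\lfloor N/m\rfloor$ copies of the respective groups, give any remaining agents $p=1/2$ and $\kappa=1/4$, and use equilibrium starts. By Proposition 3.1, the total variation distance between their observations tends to zero.

A fraction of the first group bounded away from zero has $u\in[\pi/4,3\pi/4]$. Each of those risks is at distance at least $c/m$ from every risk in the second group. The maps from $p$ to the type and to $\lambda/\gamma$ are bi-Lipschitz on $[1/4,3/4]$. For large $N$, the two populations are therefore at Wasserstein distance at least $c/m$ in either variable. Le Cam's two-point inequality bounds the minimax risk below by half this distance times one minus the total variation distance. This is at least $c/(j+1)$. ∎
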